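\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{noitemsep}
\setlist[enumerate]{label=\textit{\alph*})}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\spl}[1]{\langle #1;1\rangle}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Two-Period Bayesian Dissuasion:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
D'Antoni, Lehrer, Solan and Tabbach study a two-period, two-state game in which a sender commits to a disclosure policy in order to keep a receiver from pulling a risky arm. They describe the equilibrium when the sender observes nothing, the receiver's action, or the binary signal that the action generates. We solve all three cases by one short argument. Five deviations of the receiver give five linear inequalities, and adding at most three of them yields the sender's optimal cost. The argument involves no reduction of the sender's strategies and no convexification. It confirms the equilibrium payoffs found by these authors. It also shows that the strategy in one clause of their signal-based theorem fails at high priors, and it supplies a strategy that works.

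\medskip
\noindent\textbf{Keywords:} Bayesian persuasion, one-armed bandit, obedience constraints, monitoring.

\noindent\textbf{JEL classification:} C72; D82; D83.
\end{abstract}

\section{Introduction}

A sender who cannot pay a receiver in money may still pay him in information. Her problem becomes harder when the receiver can also produce information himself, by taking the very action she wants to prevent. A taxpayer who evades, for example, learns something about how well the tax authority detects evasion.

\citet{DLST}, henceforth DLST, model this situation as a two-period game. Acting is profitable for the receiver in state $G$ and unprofitable in state $L$, and it generates a binary signal about the state. The sender commits to a disclosure policy so as to minimize the expected number of times he acts. DLST compare three regimes, which differ in what the second message may depend on:
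\begin{itemize}
\item \emph{Unconditional}: neither the receiver's first action nor his signal.
\item \emph{Action-Based}: his first action.
\item \emph{Signal-Based}: his first signal, where refraining looks like a positive signal.
\end{itemize}
Their main results, Proposition~2 and Theorems~1 and~2, describe the equilibrium in these regimes. This paper gives a single short proof for all three.

\paragraph{The idea of the proof.}
We count the opportunities that the receiver passes up, that is, the periods in which he refrains although the state is $G$. By acting more often he could recover some of them, at the price of losses in state $L$. Hence a best response cannot pass up too many. If $q$ is the prior of $G$ and $c$ is the loss from acting in $L$, their expected number is at most $\kappa c(1-q)$, where the constant $\kappa$ is read off the deviations that the regime leaves open. The sender's cost is also at least $\pi(q)$, the payoff that the receiver secures by ignoring her. Her cost is therefore at least
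\[
\max\{\pi(q),\;2q-\kappa c(1-q)\},
\]
and one family of threshold strategies attains this bound in every regime.

\paragraph{Contribution.}
The only earlier proof we know of is that of DLST. It first reduces second-period disclosure to ``extreme'' strategies, by three successive modifications of the distribution of posteriors. It then computes, regime by regime, the best cost attainable without first-period disclosure, and convexifies the result. In the signal-based regime the function to be convexified has up to four cases, and the last computation is omitted. The proof below needs none of these steps. It uses no result of DLST, and it covers arbitrary message sets and mixed strategies directly. It also yields uniqueness of the equilibrium payoffs, and shows that in every equilibrium the receiver acts only in state $G$.

We recover the three results of DLST in full, except where the printed statement is false. There is one substantive exception. Write $\alpha$ and $\beta$ for the probabilities of a positive signal in $G$ and in $L$. Theorem~2(a) of DLST asserts that the signal-based and action-based equilibria coincide when $\alpha\le1/2$. This is true of the payoffs at every prior, and of the strategies up to a threshold $p^e$. When $\beta>0$, it is false of the strategies above $p^e$ (Proposition~\ref{prop:fail}), and Corollary~\ref{cor:S} gives a correct strategy. The other exceptions are boundary cases of strict inequalities, which we point out where they arise.

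\paragraph{Related Literature.}
The commitment model of persuasion is due to \citet{KG}. Information serves as a delayed reward in \citet{ES} and \citet{ZMRT}. The policy of the latter paper already rewards obedience by revealing one state just often enough to leave the agent indifferent. The game studied here, the bound $\pi$, and the form of the optimal strategies come from DLST. So do the four main deviations we use. Two are their benchmark plans, and the other two appear in their proofs as responses to extreme strategies. Our observation is that these deviations can be applied to an arbitrary strategy, before conditioning on any message, and that the resulting inequalities need only be added.

Describing outcomes by linear obedience constraints is a standard method; see \citet{BM} and, for multistage games, \citet{MR}. \citet{dOL} use deviation rules as dual certificates in dynamic information design, and illustrate this with a version of the model of \citet{ES}. Our lower bound is a certificate of the same kind, although no duality theorem is needed to check it.

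\paragraph{The structure of the paper.}
Sections~\ref{sec:model} and~\ref{sec:bench} present the model and the benchmark. Section~\ref{sec:main} states the theorem, and Sections~\ref{sec:U}--\ref{sec:S} spell it out for each regime. Section~\ref{sec:sum} concludes. The appendix contains the proofs.

\section{The Model}\label{sec:model}

The state is $G$ with probability $q\in(0,1)$ and $L$ otherwise. Only the sender (she) observes it. In each of two periods she sends a message, from a set containing at least two elements $g$ and $\ell$, and the receiver (he) then acts (A) or refrains (R).

Acting generates a signal that is positive with probability $\alpha$ in $G$ and $\beta$ in $L$, and negative otherwise, where $0\le\beta<\alpha\le1$.\footnote{DLST write $\alpha_G$ and $\alpha_L$ for $\alpha$ and $\beta$.} Given the state, the signal is drawn independently of the past and of the players' randomizations. The receiver observes the signal, which determines his stage payoff. The expectation of that payoff is $1$ in $G$ and $-c<0$ in $L$. Refraining pays $0$ and produces a positive signal in both states. The receiver maximizes his expected total payoff. The sender minimizes her \emph{cost}, the expected number of periods in which he acts.

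The second message may depend on the state and on the first message. In the action-based regime it may also depend on the first action, and in the signal-based regime on the first signal. In the unconditional regime it depends on neither. A \emph{Stackelberg equilibrium} is a pair of strategies that minimizes the sender's cost among all pairs in which the receiver plays a best response. Thus ties are broken in the sender's favor; a remark in the appendix shows that the optimal cost does not depend on this convention.

\paragraph{Splits and compliance.}
For $0\le r\le q$, the sender \emph{splits $q$ into $\spl{r}$} if she sends $g$ with probability $\frac{q-r}{q(1-r)}$ in state $G$, and sends $\ell$ in all other cases. Under the belief $q$, the message $g$ has probability $\frac{q-r}{1-r}$ and reveals $G$, while $\ell$ leads to the posterior $r$. The split with $r=q$ discloses nothing. The receiver \emph{complies} if he acts exactly when he has received $g$, in the current period or earlier.

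\section{Benchmark: No Information Provision}\label{sec:bench}

We measure a belief $q<1$ by its payoff-weighted \emph{odds},
\[
\omega(q):=\frac{q}{c(1-q)}.
\]
Define beliefs $q^i<q^m<q^{ii}$ by
\[
\omega(q^i)=\frac{1+\beta}{1+\alpha},\qquad \omega(q^m)=1,\qquad \omega(q^{ii})=\frac{1-\beta}{1-\alpha},
\]
with $q^{ii}=1$ if $\alpha=1$. A single action has positive expected payoff exactly when the odds exceed $1$. Let RR be the plan of never acting, AA the plan of acting twice, and AC the plan of acting in period~1 and acting again only after a positive signal.

\begin{proposition}[\textbf{No Information Provision}]\label{prop:bench}
The highest payoff of a receiver who ignores the messages is
\begin{equation}\label{eq:pi}
\pi(q)=\max\bigl\{0,\;(1+\alpha)q-(1+\beta)c(1-q),\;2q-2c(1-q)\bigr\}.
\end{equation}
The three terms are the payoffs of RR, AC and AA. They attain the maximum on $[0,q^i]$, $[q^i,q^{ii}]$ and $[q^{ii},1]$, respectively.
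\end{proposition}

\paragraph{Paying $\pi(q)$ in information.}
If $\pi(q)\le q<1$, set
\[
\xi(q):=\frac{q-\pi(q)}{1-\pi(q)}\in[0,q].
\]
The split of $q$ into $\spl{\xi(q)}$ reveals $G$ with probability exactly $\pi(q)$. Define the strictly decreasing function
\[
h(w):=\min\{1+\beta-\alpha w,\;2-w\},
\]
whose fixed point is $\omega(q^i)$. By \eqref{eq:pi}, for every $q<1$,
\begin{equation}\label{eq:xi}
\frac{q-\pi(q)}{c(1-q)}=\min\bigl\{\omega(q),\,h(\omega(q))\bigr\}.
\end{equation}
Whenever this quantity is nonnegative, $\xi(q)$ is defined and \eqref{eq:xi} gives its odds.

\section{Optimal Information Provision}\label{sec:main}

To each regime we attach a \emph{floor} $f\in[0,\omega(q^i)]$, listed in Table~\ref{tab}. It is the lowest level to which the sender's messages will push the odds. The floor determines a number $t$, a threshold belief $p$, and the constant $\kappa$:
\begin{equation}\label{eq:t}
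t:=\min\Bigl\{\frac{1+\beta-f}{\alpha},\;2-f\Bigr\},\qquad \omega(p)=t,\qquad \kappa:=t+f.
\end{equation}
Thus $h(t)=f$, so that $t\ge\omega(q^i)\ge f$. Both terms of the minimum are at least $1-f$, so $\kappa\ge1$. For $f=\beta/\alpha$ the first term minus the second is $(\alpha-\beta)(1-2\alpha)/\alpha^2$, which accounts for the two signal-based rows of the table.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcccc}
\toprule
Regime & $f$ & $t$ & $\kappa$ & Name of $p$\\
\midrule
Unconditional & $\frac{1+\beta}{1+\alpha}$ & $\frac{1+\beta}{1+\alpha}$ & $\frac{2(1+\beta)}{1+\alpha}$ & $q^i$\\
Action-based & $0$ & $\min\{2,\frac{1+\beta}{\alpha}\}$ & $\min\{2,\frac{1+\beta}{\alpha}\}$ & $p^*$\\
Signal-based, $\alpha\le\frac12$ & $\frac{\beta}{\alpha}$ & $2-\frac{\beta}{\alpha}$ & $2$ & $p^e$\\
Signal-based, $\alpha>\frac12$ & $\frac{\beta}{\alpha}$ & $\frac{\alpha-\beta+\alpha\beta}{\alpha^2}$ & $\frac{\alpha+(2\alpha-1)\beta}{\alpha^2}$ & $p^e$\\
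\bottomrule
\end{tabular}
\caption{The constants of the three regimes.}
\label{tab}
\end{table}

\paragraph{The threshold strategy.}
Let $\bar q:=\min\{q,p\}$. Since $h(\omega(\bar q))\ge h(t)\ge0$, the belief $\xi(\bar q)$ is defined.
\begin{itemize}
\item In period~1 the sender splits $q$ into $\spl{\bar q}$.
\item In period~2 she splits $\bar q$ into $\spl{\xi(\bar q)}$, unless she has observed the action A or a negative signal. In that case she sends $\ell$ in both states.
\end{itemize}
In the unconditional regime $\pi(\bar q)=0$, so the second split discloses nothing.\footnote{The second-period rule does not use the first message. The theorem therefore also holds if such dependence is forbidden.}

\begin{theorem}[\textbf{Optimal Information Provision}]\label{thm}
Let $c>0$, $0\le\beta<\alpha\le1$ and $0<q<1$. In each of the three regimes:
\begin{enumerate}
\item The threshold strategy and compliance form a Stackelberg equilibrium.
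\item In every Stackelberg equilibrium the receiver acts in state $L$ with probability zero, and both his payoff and the sender's cost equal
\[
N(q):=\max\{\pi(q),\;2q-\kappa c(1-q)\}.
\]
The first term attains the maximum when $q\le p$, and the second when $q\ge p$.
\item $N(q)>\pi(q)$ if and only if $q>p$ and $p<q^{ii}<1$.
\end{enumerate}
\end{theorem}

We write $N^{\mathrm U}$, $N^{\mathrm A}$ and $N^{\mathrm S}$ for $N$ in the three regimes. If $\alpha=1$, part~(c) shows that all three equal $\pi$. The next sections restate the theorem in the form used by DLST.

\section{Unconditional Information Provision}\label{sec:U}

Here the floor equals $t$, so all disclosure takes place at the outset. This is Proposition~2 of DLST.

\begin{corollary}[\textbf{Unconditional Information Provision}]\label{cor:U}
Equilibrium payoffs are unique, and the following is an equilibrium.
\begin{enumerate}
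\item If $q\le q^i$, nothing is disclosed, the receiver plays RR, and $N^{\mathrm U}(q)=0$.
\item If $q>q^i$, the sender splits $q$ into $\spl{q^i}$ in period~1 and discloses nothing later. The receiver plays AA after $g$ and RR after $\ell$, and $N^{\mathrm U}(q)=2\frac{q-q^i}{1-q^i}$.
\end{enumerate}
\end{corollary}

\section{Action-Based Information Provision}\label{sec:A}

A sender who sees the action can withhold her second message from a receiver who has acted. She can therefore promise as much as full revelation, and the floor is $0$. This gives Theorem~1 of DLST.

\begin{corollary}[\textbf{Action-Based Information Provision}]\label{cor:A}
Let $\alpha<1$. The threshold $p^*$ is the unique positive fixed point of $\pi$, and $p^*>q^m$. Equilibrium payoffs are unique, and the following strategy forms an equilibrium with compliance.
\begin{enumerate}
\item If $q\le q^i$, nothing is disclosed, and $N^{\mathrm A}(q)=0$.
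\item If $q^i<q\le p^*$, nothing is disclosed in period~1. After R, the sender splits $q$ into $\spl{\xi(q)}$, where $\xi(q)<q^i$. Here $N^{\mathrm A}(q)=\pi(q)$.
\item If $q>p^*$, she splits $q$ into $\spl{p^*}$ in period~1. After $\ell$ and R, she splits $p^*$ into $\spl{0}$. Here $N^{\mathrm A}(q)=\pi(q)$ if $p^*\ge q^{ii}$, which is equivalent to $2\alpha-\beta\le1$, and $N^{\mathrm A}(q)>\pi(q)$ otherwise.\footnote{Theorem~1(c) of DLST has $p^*>q^{ii}$. The weak inequality, which they use in the text before that theorem, is the correct one.}
\end{enumerate}
\end{corollary}

\section{Signal-Based Information Provision}\label{sec:S}

Now a receiver who acts and draws a positive signal passes for one who refrained, and he too hears the second message. His signal multiplies his odds by $\alpha/\beta$. As long as the message $\ell$ alone leaves odds of at least $\beta/\alpha$, he is willing to act again whatever he hears, so the message is worth nothing to him. This explains the floor.

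\begin{corollary}[\textbf{Signal-Based Information Provision}]\label{cor:S}
Let $0<\beta<\alpha<1$. Then $q^m<p^e<p^*$, and equilibrium payoffs are unique.
\begin{enumerate}
\item If $q\le p^e$, the strategies of Corollary~\ref{cor:A}(a,b), with a positive signal in place of R as the trigger, form an equilibrium, and $N^{\mathrm S}(q)=\pi(q)$.
\item If $q>p^e$, there is an equilibrium in which the sender splits $q$ into $\spl{p^e}$ in period~1, splits $p^e$ into $\spl{\xi(p^e)}$ after $\ell$ and a positive signal, and the receiver complies.
\item If $\alpha\le1/2$, then $p^e\ge q^{ii}$ and $N^{\mathrm S}(q)=N^{\mathrm A}(q)=\pi(q)$ for every $q$.
\item If $\alpha>1/2$, then $p^e<q^{ii}$ and $N^{\mathrm S}(q)>\pi(q)$ for $p^e<q<1$.
\end{enumerate}
\end{corollary}

If $\beta=0$, the signal-based and action-based floors are equal. Then $p^e=p^*$, and by Theorem~\ref{thm} the two regimes have the same splits and payoffs at every prior.

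For $\alpha>1/2$, Corollary~\ref{cor:S} is Theorem~2(b) of DLST, whose strict inequalities require $\beta>0$ and $\alpha<1$. For $\alpha\le1/2$, it confirms the payoffs in their Theorem~2(a), and the strategies for $q\le p^e$. The rest of that clause fails.

\begin{proposition}[\textbf{Failure of the Action-Based Strategy}]\label{prop:fail}
Let $0<\beta<\alpha\le1/2$ and $p^e<q<1$. Suppose that in the signal-based regime the sender uses the splits of Corollary~\ref{cor:A}, with a positive signal as the trigger. Whatever she sends after a negative signal, every best response acts in period~1, and her strategy is not part of a Stackelberg equilibrium.
\end{proposition}

\paragraph{An example.}
Take $c=1$, $\alpha=2/5$ and $\beta=1/5$, so that $p^e=3/5$ and $p^*=2/3$. At $q=2/3$ the action-based strategy says nothing in period~1 and reveals the state after a positive signal. Compliance pays $2/3$. Acting, and acting again unless the state has been revealed to be $L$, pays
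\[
\tfrac23\cdot2-\tfrac13\bigl(1+\tfrac45\bigr)=\tfrac{11}{15}>\tfrac23.
\]
This deviation uses the message after a positive signal and also acts after a negative one. It is not among those examined in DLST's proof of their Theorem~2.

\section{Summary}\label{sec:sum}

In this two-period game, the monitoring regime affects the optimal policy through one number, the floor on the receiver's odds. The floor is $0$ when the sender sees actions, $\beta/\alpha$ when she sees signals, and $(1+\beta)/(1+\alpha)$ when she sees neither. She pays the receiver his outside option in second-period information, and she speaks in period~1 only if that payment would push his odds below the floor. A count of the opportunities he passes up shows that she cannot do better.

\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Proof of Proposition~\ref{prop:bench}}

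There are three pure plans besides RR, AC and AA. Two of them act exactly once and earn the average of the payoffs of RR and AA. The third acts in period~1 and again after a negative signal, and earns $(2-\alpha)q-(2-\beta)c(1-q)$. This is at most the payoff of AA if $q\ge c(1-q)$, and it is negative otherwise. The lines in \eqref{eq:pi} have strictly increasing slopes, and consecutive ones cross at $q^i$ and $q^{ii}$. \qed

\subsection*{Proof of Theorem~\ref{thm}}

For $\theta\in\{G,L\}$, let
\[
n_\theta:=\PP(\theta,\text{ A in period 1})+\PP(\theta,\text{ A in period 2}).
\]
The sender's cost is $n_G+n_L$, and the receiver's payoff is $n_G-cn_L$.

\paragraph{Step 1: Every best response satisfies $n_G\ge N(q)$.}
Fix any strategy of the sender and any best response $\sigma$. The receiver could ignore the messages, so $n_G\ge n_G-cn_L\ge\pi(q)$. For the other term of $N(q)$, put
\begin{align*}
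x&:=\PP(G,\text{ R in period 1}), & z&:=c\,\PP(L,\text{ R in period 1}),\\
y&:=\PP(G,\text{ R and then R}), & z'&:=c\,\PP(L,\text{ A in period 1}),\\
y'&:=\PP(G,\text{ A and then R}).
\end{align*}
Then $n_G=2q-(x+y+y')$ and $z+z'=c(1-q)$. If the receiver changed $\sigma$ so as always to follow A by A, he would gain $y'$ in $G$ and lose at most $z'$ in $L$. Hence $y'\le z'\le\kappa z'$, and it remains to prove that
\begin{equation}\label{eq:goal}
x+y\le\kappa z.
\end{equation}

Consider four deviations. Each follows $\sigma$ whenever $\sigma$ acts in period~1. Whenever $\sigma$ refrains in period~1, each acts instead, and then acts in period~2 according to the rule on the left:
\begin{align}
&\text{always:} & x+y&\le 2z,\label{d1}\\
&\text{if the signal is positive:} & \alpha x+y&\le(1+\beta)z,\label{d2}\\
&\text{if it is positive and $\sigma$ would act:} & \alpha x+(1-\alpha)y&\le z,\label{d3}\\
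&\text{if it is positive or $\sigma$ would act:} & x+\alpha y&\le(1+\beta)z.\label{d4}
\end{align}
Here ``$\sigma$ would act'' refers to what $\sigma$ prescribes after R and the two messages actually received. We claim \eqref{d1} and \eqref{d2} in every regime, \eqref{d3} in the signal-based regime, and \eqref{d4} in the unconditional regime.

The first two rules ignore the second message. The last two, in their respective regimes, consult it only when the sender's observation is the same as after R. Given the state and the signal, it is then generated exactly as it would have been after R. So, on the event that the state is $G$ and $\sigma$ refrains in period~1, the four deviations earn
\[
2x,\qquad x+\alpha x,\qquad x+\alpha(x-y),\qquad x+\alpha x+(1-\alpha)(x-y),
\]
whereas $\sigma$ earns $x-y$. The differences are the left sides of \eqref{d1}--\eqref{d4}. In state $L$ each deviation loses $z$ in period~1, and its additional loss in period~2 is at most $z$, $\beta z$, $0$ and $\beta z$, respectively. These sums are the right sides. No deviation is profitable, so the inequalities hold.

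If $\kappa=2$, then \eqref{d1} is \eqref{eq:goal}. In the remaining cases of Table~\ref{tab}, \eqref{eq:goal} is obtained as follows.
\begin{itemize}
\item Action-based: \eqref{d2} gives $\alpha(x+y)\le(1+\beta)z$.
\item Unconditional: \eqref{d2} plus \eqref{d4} is $(1+\alpha)(x+y)\le2(1+\beta)z$.
\item Signal-based, $\alpha>1/2$: $(2\alpha-1)$ times \eqref{d2} plus $(1-\alpha)$ times \eqref{d3} is
\[
\alpha^2(x+y)\le\bigl(\alpha+(2\alpha-1)\beta\bigr)z.
\]
\end{itemize}

\paragraph{Step 2: Compliance is a best response to the threshold strategy.}
Once $g$ has been received, acting is optimal. Suppose that the first message is $\ell$. The receiver's belief is then $\bar q$, and compliance earns $\pi(\bar q)$.

If he refrains, a second $\ell$ leaves him with odds at most $\min\{\omega(\bar q),2-\omega(\bar q)\}\le1$, by \eqref{eq:xi}. Compliance is therefore optimal in period~2.

If he acts, the second message is $\ell$ in both states, unless the regime is signal-based, $\bar q>q^i$, and the signal is positive. In that case $\xi:=\xi(\bar q)$ has odds $h(\omega(\bar q))\ge h(t)=\beta/\alpha$, that is,
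\[
\alpha\xi\ge\beta c(1-\xi).
\]
This says that after a positive signal it is optimal to act on hearing $\ell$, as it is on hearing $g$. In all cases, then, a receiver who has acted loses nothing by ignoring the second message, and he earns at most $\pi(\bar q)$.

\paragraph{Step 3: The bound is attained.}
Under the threshold strategy and compliance, $n_L=0$. If $q\le p$, the cost is $\pi(q)$. If $q\ge p$, the odds after one $\ell$ are $t$, and after two they are $\min\{t,h(t)\}=f$. Since $\ell$ is always sent in $L$, this means that $x=tc(1-q)$ and $y=fc(1-q)$, while $y'=0$. The cost is then $2q-\kappa c(1-q)$.

By Steps~1 and~2, in both cases this cost equals $N(q)$ and is the least possible. This proves (a). In any equilibrium $n_G+n_L=N(q)\le n_G$, so $n_L=0$ and the receiver's payoff is also $N(q)$. This proves (b).

Finally, $N$ is affine on $[p,1]$ and agrees with the convex function $\pi$ at both endpoints. It therefore exceeds $\pi$ throughout $(p,1)$ if $\pi$ has a kink in that interval, and equals $\pi$ otherwise. As $p\ge q^i$, the only possible kink is $q^{ii}$. This proves (c). \qed

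\subsection*{Proof of Corollaries~\ref{cor:U}--\ref{cor:S}}

The strategies listed are the threshold strategies, so we only have to identify the constants. In Corollary~\ref{cor:U}(b), the cost is the affine function with values $0$ at $q^i$ and $2$ at $1$. By \eqref{eq:xi} and $\pi(1)=2$, a positive $q$ is a fixed point of $\pi$ exactly when $h(\omega(q))=0$, that is, when $q=p^*$. In particular $\xi(p^*)=0$. For $q^i<q\le p^*$ we have $h(\omega(q))<\omega(q^i)$, so $\xi(q)<q^i$.

Let $\alpha<1$. Since $h$ is strictly decreasing and $h(\omega(p))=f$, we have $p^e<p^*$ when $\beta>0$, and
\[
p>q^m\iff f<1-\alpha+\beta,\qquad\quad p\ge q^{ii}\iff f\le\frac{1-2\alpha+\beta}{1-\alpha}.
\]
For $f=0$, the first condition holds and the second is $2\alpha-\beta\le1$. For $f=\beta/\alpha$, the first is $(\alpha-\beta)(1-\alpha)>0$, which holds, and the second is $(\alpha-\beta)(1-2\alpha)\ge0$, that is, $\alpha\le1/2$. The comparisons with $\pi$ now follow from Theorem~\ref{thm}(c). \qed

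\subsection*{Proof of Proposition~\ref{prop:fail}}

After $g$, acting is strictly optimal. After a first message $\ell$, the belief is $r:=\min\{q,p^*\}>p^e\ge q^{ii}$. As in Step~2, refraining earns at most $\pi(r)$, which here is the payoff of AA. By \eqref{eq:xi}, the odds of $\xi(r)$ are at most $h(\omega(r))<\beta/\alpha$. So, for a receiver who has acted, acting again after a positive signal and the message $\ell$ has strictly negative expected payoff. That event has probability at least $\beta(1-r)>0$. Playing AA, but refraining on that event, therefore earns strictly more than $\pi(r)$. Hence every best response acts in period~1, also in state $L$, and Theorem~\ref{thm}(b) rules this out in equilibrium. \qed

\end{document}
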